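# On the Cost of Markovian Policies for Covariance Steering with an Exact Value-at-Risk Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covariance steering of linear Gaussian systems under covariance-monotonic constraints, state-history-affine feedback can be replaced by Markovian affine feedback at no loss when the cost is a stagewise surrogate for value-at-risk (VaR). *Does this remain true for the VaR of the total fuel itself?* We show that it does not, and we determine the worst-case loss. For state dimension $n$, horizon $N\ge2$, and risk level $\gamma\le0.05$, the worst-case ratio between the optimal costs of the two affine classes is
$$\Theta\big(\min\{n,\ \log N,\ \log\log(1/\gamma)\}\big).$$
The lower bound uses single-input time-varying systems with nondegenerate noise and only terminal mean and covariance constraints. The upper bound comes from an explicit post-processing step. As $T=\min\{N,\log(1/\gamma)\}\to\infty$, the ratio is $(1/\pi+o(1))\log T$ if $n\gg\log T$, and lies between $(2-o(1))n$ and $\sqrt{2\pi}\,n+2$ if $n\ll\log T$. The same bounds hold for the root of the total energy, where the last one improves to $2n+2$. If covariances may be inflated by $1+\delta$, with $0<\delta\le1$, the loss is at most $2+\sqrt{\pi/\delta}$.

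## I. Introduction

Covariance steering designs feedback that shapes the mean and covariance of a stochastic system, and it accommodates chance constraints in convex form [2]. In spacecraft applications, a standard figure of merit is $\Delta V99$, the 99% quantile of the fuel spent over the mission. Convex formulations replace this quantile by a sum of stagewise quantile bounds [1], [3], while sampling has been used to target the percentile more directly [4].

Two policy classes are in common use. State-history-affine policies give convex programs, and Markovian policies need much less storage. Markovian affine policies are optimal for unconstrained covariance steering [5]. Kumagai and Oguri [1] showed that they remain optimal among history-affine policies under any covariance-monotonic constraints, both for the expected quadratic cost and for the additive VaR surrogate. Those costs depend only on the distribution at each time step. The quantile of a sum also depends on the correlation between maneuvers, which the argument of [1] does not control.

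It is known in other settings that memory can help. Tail-risk objectives and joint chance constraints in Markov decision processes call for an augmented state [6], [7]. Mixed $H_2/H_\infty$ problems can require dynamic state feedback [8], and their optimal controllers can have infinite order [9]. To our knowledge, these results do not quantify the worst-case loss of memoryless affine feedback for a quantile cost.

This work determines that loss up to universal constants, jointly in the dimension, the horizon, and the risk level. The mechanism is that discarding memory acts on the closed-loop response as a triangular truncation. The logarithmic growth of such truncations is classical [10], with constant $1/\pi$ in the operator norm [11]. For time-invariant systems, the gain is at most twice the sum of the Hankel singular values, and widely separated real poles make this tight [12], [13]. Our hard instances adapt that pole pattern. Our dimension bound adapts an argument of Culiuc and Treil [14], who credit its key idea to Nazarov.

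The results show that the lossless conversion of [1] does not extend to the exact VaR, even up to a constant factor. They also show that, at any fixed risk level, the loss is bounded independently of the horizon and the dimension.

**Summary of Contributions:**

- We convert any feasible history-affine policy into a feasible Markovian affine policy with a controlled increase in the exact VaR (Theorem 1).
- We construct terminally constrained problems on which every feasible Markovian affine policy suffers a loss of the same order. The leading constants agree in the logarithmic regime and, for energy, in the dimension-limited regime (Theorems 2 and 3).
- We show that a fixed relative slack in the covariances makes the loss bounded (Proposition 1).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^\dagger$ is the pseudoinverse, and logarithms are natural. $\Phi$ is the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. Policies always carry a superscript, so a bare $\pi$ is the number. The classical facts (F1)–(F3) are stated in the Appendix.

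## II. Problem Description

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1,\tag{1}$$
where $x_k\in\mathbb R^n$, and $x_0\sim\mathcal N(\mu_0,P_0)$ and the $w_k\sim\mathcal N(0,I)$ are independent. The constraints are
$$g_{x,k}(\mathbb E x_k,\operatorname{Cov}x_k)\le0,\qquad g_{u,k}(\mathbb E u_k,\operatorname{Cov}u_k)\le0.\tag{2}$$
As in [1], they are *covariance-monotonic*: $P\preceq P'$ implies $g(\mu,P)\le g(\mu,P')$. Examples are mean equalities, covariance upper bounds, and affine chance constraints with violation probability at most $1/2$.

For a sequence $u=(u_0,\dots,u_{N-1})$, let $|u|_p=(\sum_k\|u_k\|^p)^{1/p}$. The cost is
$$J_p=\operatorname{VaR}_{1-\gamma}(|u|_p)=\inf\{t:\mathbb P(|u|_p\le t)\ge1-\gamma\}.\tag{3}$$
Throughout, $p\in\{1,2\}$ and $\gamma\in(0,0.05]$. The case $p=1$ is total fuel, and $p=2$ is the root of total energy. We set $c_1=\sqrt{\pi/2}$ and $c_2=1$.

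### A. Affine Controllers

With $\mu_k=\mathbb Ex_k$, the state-history-affine and Markovian policies are
$$\pi^C:\ u_k=v_k+\sum_{i\le k}K_{k,i}(x_i-\mu_i),\qquad \pi^M:\ u_k=v_k+H_k(x_k-\mu_k).$$
"Markovian" always refers to this affine form.

Write $x_0=\mu_0+P_0^{1/2}\eta_0$, and stack the noise into the standard Gaussian vector $\eta=(\eta_0,w_0,\dots,w_{N-1})$. Let $W_k$ select $w_k$ from $\eta$. Under an affine policy,
$$\delta x_k:=x_k-\mu_k=X_k\eta,\qquad \delta u_k:=u_k-v_k=U_k\eta,$$
where
$$X_{k+1}=A_kX_k+B_kU_k+G_kW_k,\qquad X_kW_j^\top=0,\quad U_kW_j^\top=0\quad(j\ge k).\tag{4}$$

### B. Worst-Case Ratio

Let $J_p^{C\star}$ and $J_p^{M\star}$ be the infima of (3) over the feasible policies of each class.

**Definition 1.** $\rho_p(n,N,\gamma)$ is the supremum of $J_p^{M\star}/J_p^{C\star}$ over all instances of (1)–(3) with state dimension at most $n$, horizon at most $N$, and $0<J_p^{C\star}<\infty$. We write
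$$T=\min\{N,\log(1/\gamma)\}.$$

For the additive surrogate, the corresponding ratio is $1$ by [1, Proposition 1].

## III. Markovian Policy Construction and Upper Bound

### A. Markovian Policy Construction

The construction in [1] regresses the control of $\pi^C$ on the state of $\pi^C$. We regress it on the state produced by the Markovian gains already chosen, with both loops driven by the same noise.

> **Algorithm 1.**
> **Input:** a policy $\pi^C$ with means $v_k,\mu_k$ and responses $X_k,U_k$.
> 1. Set $X_0^M=X_0$.
> 2. For $k=0,\dots,N-1$, set
> $$H_k=U_k(X_k^M)^\dagger,\quad U_k^M=H_kX_k^M,\quad X_{k+1}^M=A_kX_k^M+B_kU_k^M+G_kW_k.$$
>
> **Output:** the policy $\pi^M$ given by $v_k,\mu_k,H_k$.

The rows of $X_k^M$ are orthogonal to those of $W_j$ for $j\ge k$. Hence
$$\Pi_k=(X_k^M)^\dagger X_k^M+\sum_{j\ge k}W_j^\top W_j$$
is an orthogonal projection.

**Lemma 1.**

(a) $\Pi_0\succeq\dots\succeq\Pi_N$, $X_k^M=X_k\Pi_k$, and $U_k^M=U_k\Pi_k$.

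(b) For each $k$, the columns of $\Pi_kU_0^\top,\dots,\Pi_kU_k^\top$ span a space of dimension at most $n$.

(c) $\pi^M$ has the same state and control means as $\pi^C$, and no larger covariances. It is therefore feasible if $\pi^C$ is.

*Proof.* [Proof of (a)] The rows of $X_{k+1}^M$ are combinations of those of $X_k^M$ and $W_k$, so the ranges of the projections decrease. By (4),
$$U_k\Pi_k=U_k(X_k^M)^\dagger X_k^M=U_k^M.$$
Also $X_0\Pi_0=X_0$. If $X_k^M=X_k\Pi_k$, then $W_k\Pi_k=W_k$ gives $X_{k+1}^M=X_{k+1}\Pi_k$. Multiplying by $\Pi_{k+1}$ on the right leaves $X_{k+1}^M$ unchanged, so $X_{k+1}^M=X_{k+1}\Pi_{k+1}$.

[Proof of (b)] By (4), these columns lie in the row space of $X_k^M$.

[Proof of (c)] The means obey the same recursion. By (a), the covariances are $X_k\Pi_kX_k^\top\preceq X_kX_k^\top$ and $U_k\Pi_kU_k^\top\preceq U_kU_k^\top$. ∎

### B. Reduction of the Quantile to a Gain

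Define the mean effort and the gain of an affine policy by
$$\mathcal E=\big(\mathbb E|u|_p^p\big)^{1/p},\qquad L=\max_{\|\varphi\|\le1}\big|(U_k\varphi)_k\big|_p.$$
Equivalently, $L$ is the maximum of $\|\sum_kU_k^\top\alpha_k\|$ over sequences $\alpha$ in the unit ball of the norm dual to $|\cdot|_p$.

**Lemma 2.** For every affine policy:

(a) $J_p\le\mathcal E+z_\gamma L$.

(b) $z_{\gamma/2}L\le J_p$ and $\mathcal E\le1.4J_p$.

(c) $(\sum_k\|U_k\|^p)^{1/p}\le\sqrt{\pi/2}\,\mathcal E$.

(d) If a second affine policy has the same control means and $\operatorname{Cov}u_k'\preceq s^2\operatorname{Cov}u_k$ for all $k$, with $s\ge1$, then $\mathcal E'\le s\mathcal E$.

*Proof.* [Proof of (a)] The function $F(\eta)=|u|_p$ is convex and $L$-Lipschitz, and $\mathbb EF\le\mathcal E$. Apply (F1).

[Proof of (b)] For a maximizing $\alpha$, the variable $\sum_k\alpha_k^\top u_k$ is Gaussian with variance $L^2$, and its absolute value is at most $F$. A centered interval has the largest probability when the mean is zero, so $J_p\ge z_{\gamma/2}L$. By (F1), $\mathbb E(F-\operatorname{med}F)_+^2\le L^2/2$. Since $z_{\gamma/2}>1.95$,
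$$\mathcal E\le(\mathbb EF^2)^{1/2}\le J_p+L/\sqrt2\le1.4J_p.$$

[Proof of (c)] Projecting $u_k$ on a leading left singular vector of $U_k$ gives $\mathbb E\|u_k\|\ge\sqrt{2/\pi}\,\|U_k\|$. Apply Jensen's inequality and sum.

[Proof of (d)] The vector $v_k+sU_k\eta$ is distributed as $u_k'$ plus an independent centered Gaussian. Moreover, $t\mapsto\mathbb E\|tv_k+sU_k\eta\|^p$ is convex and even. Therefore
$$\mathbb E\|u_k'\|^p\le\mathbb E\|v_k+sU_k\eta\|^p\le s^p\,\mathbb E\|u_k\|^p.\qquad∎$$

The next lemma compares fuel with a weighted energy. It is a form of the little Grothendieck theorem [15], and we include its short proof.

**Lemma 3.** There are weights $d_k>0$ such that
$$\sum_kU_k^\top U_k/d_k\preceq c_p^2L^2I,\qquad |y|_p^2\le\sum_k\|y_k\|^2/d_k,$$
where the second inequality holds for every sequence with $y_k=0$ whenever $U_k=0$.

*Proof.* For $p=2$, take $d_k=1$. For $p=1$, assign $d_k=1$ to the indices with $U_k=0$ and omit them below.

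Let $Z$ maximize $f=\sum_kt_k$, where $t_k=(\operatorname{Tr}U_kZU_k^\top)^{1/2}$, over $Z\succeq0$ with $\operatorname{Tr}Z=1$. Every $t_k$ is positive. Otherwise, mixing $Z$ with weight $\epsilon$ of the normalized identity would gain order $\sqrt\epsilon$ and lose at most order $\epsilon$.

For a unit vector $\varphi$, first-order optimality in the direction $\varphi\varphi^\top-Z$ gives $\sum_k\|U_k\varphi\|^2/t_k\le f$. Thus $d_k=t_k/f$ satisfies $\sum_kU_k^\top U_k/d_k\preceq f^2I$.

A centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|\ge\|(\mathbb E|Y_i|)_i\|=\sqrt{2/\pi}\,(\operatorname{Tr}\operatorname{Cov}Y)^{1/2}$. Hence
$$f\le c_1\,\mathbb E\sum_k\|U_kZ^{1/2}\eta\|\le c_1L\,\mathbb E\|Z^{1/2}\eta\|\le c_1L.$$
The second inequality follows from Cauchy–Schwarz, because $\sum_kd_k=1$. ∎

### C. Two Inequalities for Nested Projections

In this subsection, $\Pi_0\succeq\dots\succeq\Pi_{N-1}$ are orthogonal projections, $V_0,\dots,V_{N-1}$ are vectors, and $\varphi$ is a unit vector.

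The first proof follows the parametrized Bellman function argument of [14], which gives the constant $4e^2n^2$ in a martingale setting. We finish with Bernstein's inequality, which removes the factor $e^2$.

**Lemma 4.** Suppose that $\sum_kV_kV_k^\top\preceq I$ and that, for each $k$, the vectors $\Pi_kV_0,\dots,\Pi_kV_k$ span a space of dimension at most $n$. Then
$$\sum_k(V_k^\top\Pi_k\varphi)^2\le4n^2.$$

*Proof.* The matrix $\Gamma_k=\sum_{i\le k}\Pi_kV_iV_i^\top\Pi_k$ has rank at most $n$ and eigenvalues in $[0,1]$. For $t\ge0$, define $E_{-1}=1$ and
$$E_k=\max_{\psi\in\operatorname{ran}\Pi_k}\Big\{2\varphi^\top\psi-\|\psi\|^2-t\sum_{i\le k}(V_i^\top\psi)^2\Big\}\ge0.$$
The maximizer is $\psi_k=(I+t\Gamma_k)^{-1}\Pi_k\varphi$. The ranges are nested, so $E_{k-1}\ge E_k+t(V_k^\top\psi_k)^2$. Summing gives
$$t\sum_k(V_k^\top\psi_k)^2\le1.\tag{5}$$

Since $\Pi_kV_k\in\operatorname{ran}\Gamma_k$, the spectral decomposition of $\Gamma_k$ gives
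$$V_k^\top\psi_k=\frac{q_k(t)}{\prod_{j=1}^n(1+t\sigma_{kj})},\qquad\sigma_{kj}\in[0,1],$$
where $q_k$ is a polynomial of degree at most $n-1$ with $q_k(0)=V_k^\top\Pi_k\varphi$. Put $t=\tan^2(\theta/2)$ and
$$f_k(\theta)=\tan(\theta/2)\,q_k(t)/(1+t)^n.$$
This function is a combination of the terms $\sin^{2j+1}(\theta/2)\cos^{2n-2j-1}(\theta/2)$ with $0\le j<n$. It is therefore a trigonometric polynomial in $\theta$ of degree at most $n$.

By (5), $\sum_kf_k(\theta)^2\le1$ for all $\theta$. Applying (F2) to every unit-norm combination of the $f_k$ gives $\sum_kf_k'(0)^2\le n^2$. Finally, $f_k'(0)=q_k(0)/2$. ∎

The second inequality is of Rademacher–Menshov type [10]. Its hypothesis involves only bounded coefficients, so it yields the constant $1/\pi$ for fuel without the factor $c_1$.

**Lemma 5.** Let $L>0$, and suppose that $\|\sum_k\epsilon_kV_k\|\le L$ for all $\epsilon\in[-1,1]^N$. For every $\Omega\ge1$,
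$$\sum_kV_k^\top\Pi_k\varphi\le L\Big(\frac{\log\Omega}{\pi}+\frac32\Big)+\frac{\sum_k\|V_k\|}{\sqrt{\pi\Omega}}.$$

*Proof.* Let $t_k=\|\Pi_k\varphi\|^2\in[0,1]$. Since $(\Pi_k\varphi)^\top\Pi_l\varphi=\min\{t_k,t_l\}$, the map $\Pi_k\varphi\mapsto\mathbf 1_{[0,t_k]}$ extends to a linear isometry from the span of these vectors into $L^2[0,1]$. Let $f_k$ be the image of the projection of $V_k$ on that span. Then
$$V_k^\top\Pi_k\varphi=\int_0^{t_k}f_k,\qquad\|f_k\|\le\|V_k\|,\qquad\Big\|\sum_k\epsilon_kf_k\Big\|\le L.$$

Write
$$\mathbf 1_{\{r>0\}}=\frac12+\frac1\pi\int_0^\Omega\frac{\sin\omega r}{\omega}\,d\omega+e(r).$$
The remainder $e$ has Fourier transform $\mathbf 1_{\{|\omega|>\Omega\}}/(i\omega)$. By Plancherel's theorem, its norm in $L^2(\mathbb R)$ is $(\pi\Omega)^{-1/2}$. Substitute $r=t_k-s$, integrate against $f_k(s)$, and sum over $k$:
$$\sum_kV_k^\top\Pi_k\varphi\le\frac L2+\frac1\pi\int_0^\Omega|\chi(\omega)|\frac{d\omega}\omega+\frac{\sum_k\|V_k\|}{\sqrt{\pi\Omega}},\tag{6}$$
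where $\chi(\omega)=\sum_k\int_0^1f_k(s)\sin(\omega(t_k-s))\,ds$.

Expanding the sine gives $|\chi(\omega)|\le2\omega L$, so the integral over $[0,1]$ is at most $2L$. For larger $\omega$ we use
$$\chi(\omega)^2\le q(\omega):=\Big\|\sum_ke^{i\omega t_k}f_k\Big\|^2\le2L^2.$$
To improve this bound on average, take $\epsilon_k=\operatorname{sgn}\sin(\omega t_k+\theta)$ with $\theta$ uniform on $[0,2\pi]$. The Fourier series of the square wave gives
$$\mathbb E\,\epsilon_k\epsilon_l=\sum_{r\ge1\text{ odd}}\kappa_r\cos(r\omega(t_k-t_l)),\qquad\kappa_r=\frac8{\pi^2r^2}.$$
Hence $\sum_r\kappa_rq(r\omega)\le L^2$ for every $\omega$. Since $[1,\Omega]\subset[1,r]\cup[r,r\Omega]$,
$$\int_1^\Omega q(\omega)\frac{d\omega}\omega\le\int_1^\Omega q(r\omega)\frac{d\omega}\omega+2L^2\log r.$$
Average this over $r$, using $\sum_r\kappa_r=1$ and $\sum_r\kappa_r\log r<1$. It follows that the left side is at most $L^2(\log\Omega+2)$. Since $|\chi|\le L/2+q/(2L)$,
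$$\int_1^\Omega|\chi(\omega)|\frac{d\omega}\omega\le L(\log\Omega+1).$$
Substituting in (6) and using $1/2+3/\pi<3/2$ proves the claim. ∎

### D. Cost of the Constructed Policy

**Theorem 1.** Let $\pi^C$ be any state-history-affine policy that satisfies (2). The policy $\pi^M$ of Algorithm 1 also satisfies (2). Simultaneously for all $p\in\{1,2\}$ and $\gamma\in(0,0.05]$,
$$J_p(\pi^M)\le\min\Big\{2c_pn+2,\ \frac{\log T}\pi+5\Big\}\,J_p(\pi^C).$$

*Proof.* Feasibility is Lemma 1(c). Let $J,\mathcal E,L$ refer to $\pi^C$, and let $L^M$ be the gain of $\pi^M$. If $L=0$, the two policies apply the same controls, so assume $L>0$. Lemmas 1(c) and 2 give
$$J_p(\pi^M)\le1.4J+z_\gamma L^M,\qquad z_\gamma L\le J.\tag{7}$$

*Dependence on $n$.* Fix a unit vector $\varphi$, and choose unit vectors $\alpha_k$ with $\alpha_k^\top U_k\Pi_k\varphi=\|U_k\Pi_k\varphi\|$. By Lemmas 1(b) and 3, the vectors $V_k=U_k^\top\alpha_k/(c_pL\sqrt{d_k})$ satisfy the hypotheses of Lemma 4. Hence
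$$\big|(U_k\Pi_k\varphi)_k\big|_p^2\le\sum_k\|U_k\Pi_k\varphi\|^2/d_k\le(2c_pnL)^2.$$
Thus $L^M\le2c_pnL$, and (7) gives the first bound.

*Dependence on $T$.* Choose a unit vector $\varphi$ and a sequence $\alpha$ in the dual unit ball with $L^M=\sum_k\alpha_k^\top U_k\Pi_k\varphi$. That ball is preserved by $\alpha_k\mapsto\epsilon_k\alpha_k$ for $|\epsilon_k|\le1$, so Lemma 5 applies to $V_k=U_k^\top\alpha_k$.

Averaging over random signs gives $\sum_k\|V_k\|^2\le L^2$, and so $\sum_k\|V_k\|\le\sqrt NL$. With $\Omega=N$,
$$z_\gamma L^M\le\Big(\frac{\log N}\pi+2.1\Big)J.$$

Hölder's inequality and Lemma 2(c) also give $\sum_k\|V_k\|\le\sqrt{\pi/2}\,\mathcal E$. With $\Omega=\log(1/\gamma)$, we have $z_\gamma\le\sqrt{2\Omega}$, and so
$$z_\gamma L^M\le\Big(\frac{\log\Omega}\pi+\frac32\Big)J+\mathcal E\le\Big(\frac{\log\log(1/\gamma)}\pi+2.9\Big)J.$$
Substituting these two estimates in (7) gives the second bound. ∎

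## IV. A Matching Lower Bound for Nondegenerate Disturbances

### A. Terminally Constrained Instances

Call an instance *elementary* if it has one input, $P_0\succ0$, $G_kG_k^\top\succ0$ for all $k$, and no constraints other than
$$\mathbb Ex_N=0,\qquad\operatorname{Cov}x_N\preceq P_f.$$

When the actuator is weak, the terminal bound forces the controls to be correlated with the current states. A Markovian policy then inherits the correlation of the states across time. A history-affine policy can cancel much of that correlation by adding terms that are independent of the current state.

To make this precise, fix distinct $a_1,\dots,a_n\in(0,1)$, positive $h_1,\dots,h_n$, and real coefficients $m_{kj}$. Let $e_0,e_1,\dots$ be independent standard Gaussians. For $0\le k<N$, define
$$\tau_r=\sum_ih_ia_i^r,\qquad y_k=\sum_{r\ge0}\tau_re_{k+r},\qquad u_k^\circ=y_k+\sum_{j<k}m_{kj}e_j.\tag{8}$$
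Let $Y=\sum_{k<N}y_k$ and $\sigma^2=\operatorname{Var}Y$.

**Lemma 6.** For every $\epsilon>0$, there is an elementary instance with state dimension $n$ and horizon $N$ such that
$$J_p^{C\star}\le\operatorname{VaR}_{1-\gamma}(|u^\circ|_p)+\epsilon,\qquad J_p^{M\star}\ge z_{\gamma/2}N^{1/p-1}\sigma-\epsilon.$$

*Proof.* *The open-loop process.* Let $\xi_k\in\mathbb R^n$ have entries $\sum_{r\ge0}a_i^re_{k+r}$, and let $D=\operatorname{diag}(a_i)$. With $\mathbf 1$ the vector of ones,
$$\xi_k=D\xi_{k+1}+\mathbf 1e_k,\qquad y_k=h^\top\xi_k.\tag{9}$$
The covariance $\Sigma$ of $\xi_k$ does not depend on $k$. It is positive definite because distinct geometric sequences are linearly independent. For $i\le k$, (9) gives $\mathbb E\,\xi_k\xi_i^\top=\Sigma D^{k-i}$.

Set $A=\Sigma D\Sigma^{-1}$, which is invertible. Then $\nu_k=\xi_{k+1}-A\xi_k$ is uncorrelated with $\xi_0,\dots,\xi_k$. The $\nu_k$ are thus independent of each other and of $\xi_0$, with covariance $Q=\Sigma-A\Sigma A^\top$. By (9), $e_j$ is a linear function of $\xi_j$ and $\xi_{j+1}$. Therefore $u_k^\circ=\sum_{i\le k}K_{k,i}\xi_i$ for suitable gains $K_{k,i}$.

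*The instance.* Define $\ell_k,b_k\in\mathbb R^n$ by
$$\ell_k^\top\xi_k=\mathbb E[Y\mid\xi_k],\qquad(A^{N-k})^\top A^{N-1-k}b_k=-\ell_k.$$
For $\beta>0$, consider
$$x_0=\xi_0,\qquad x_{k+1}=Ax_k+\beta b_ku_k+\nu_k+\sqrt\beta\,w_k',$$
where the $w_k'$ are additional independent standard Gaussian vectors. The process noise has covariance $Q+\beta I\succ0$.

The *reference policy* is $u_k=\sum_{i\le k}K_{k,i}x_i$. Let $P_f$ be its terminal covariance plus $\beta^2I$. The instance is elementary, and the reference policy is feasible.

As $\beta\to0$, the reference controls converge to $u^\circ$ in mean square. The variable $|u^\circ|_p$ is a norm of a nonzero centered Gaussian vector, so its distribution function is continuous and strictly increasing on $[0,\infty)$. The quantiles therefore converge, which proves the first inequality for all small $\beta$.

*A consequence of feasibility.* Let $\xi_k^\beta$ be the state under zero input, so that $\xi_k^\beta\to\xi_k$ in mean square. Under any affine policy,
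$$x_N=\xi_N^\beta+\beta\zeta,\qquad\zeta=\sum_kA^{N-1-k}b_ku_k.$$
The control $u_k$ is independent of $\xi_N^\beta-A^{N-k}\xi_k^\beta$. The choice of $b_k$ then gives
$$\operatorname{Tr}\operatorname{Cov}x_N=\operatorname{Tr}\operatorname{Cov}\xi_N^\beta-2\beta\sum_k\operatorname{Cov}(u_k,\ell_k^\top\xi_k^\beta)+\beta^2\operatorname{Tr}\operatorname{Cov}\zeta.$$
The last term is always nonnegative, and it is $O(\beta^2)$ for the reference policy. Since $u_k^\circ-y_k$ is independent of $\xi_k$, the sum for the reference policy tends to
$$\sum_k\operatorname{Cov}(y_k,\ell_k^\top\xi_k)=\sum_k\operatorname{Cov}(y_k,Y)=\sigma^2.$$
Taking the trace of the terminal constraint shows that every feasible policy satisfies
$$\sum_k\operatorname{Cov}(u_k,\ell_k^\top\xi_k^\beta)\ge\sigma^2-o(1),\tag{10}$$
where the error term does not depend on the policy.

*Markovian policies.* Suppose that, along a sequence $\beta\to0$, there are feasible Markovian policies with $J_p<z_{\gamma/2}N^{1/p-1}\sigma-\epsilon$. By Lemma 2(b), their control variances are bounded. Hence $\delta x_k\to\xi_k$ in mean square, and $\operatorname{Cov}x_k\to\Sigma\succ0$.

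The gains are therefore bounded, and we may pass to a subsequence with $H_k\to H_k^*$. In the limit, (10) becomes
$$\operatorname{Cov}\Big(\sum_kH_k^*\xi_k,\,Y\Big)=\sum_k\operatorname{Cov}(H_k^*\xi_k,\ell_k^\top\xi_k)\ge\sigma^2.$$
By Cauchy–Schwarz, $\lim\operatorname{Var}(\sum_ku_k)\ge\sigma^2$. Since $|u|_p\ge N^{1/p-1}|\sum_ku_k|$ for every scalar sequence, $\liminf L\ge N^{1/p-1}\sigma$. This contradicts Lemma 2(b), so the second inequality also holds for all small $\beta$. ∎

### B. Choice of the Poles

We now place $n$ time constants in geometric progression between $1$ and $N$.

**Theorem 2.** Let $n\ge1$, $N\ge2$, $p\in\{1,2\}$, and $\gamma\in(0,0.05]$. Set
$$s=\frac{\log N}{n+1},\qquad\Lambda(s)=\sum_{j\in\mathbb Z}\operatorname{sech}(js/2).$$
Then
$$\rho_p(n,N,\gamma)\ge\frac{z_\gamma}{z_\gamma+\sqrt N}\cdot\frac{2n-3/(e^s-1)}{\Lambda(s)},\tag{11}$$
even if the supremum in Definition 1 is restricted to elementary instances.

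*Proof.* In (8), take
$$\lambda_i=e^{-is},\qquad a_i=\frac{1-\lambda_i}{1+\lambda_i},\qquad h_i=1-a_i^2,\qquad i=1,\dots,n.$$

*The history-affine cost.* The Hankel matrix $(\tau_{j+l})_{j,l\ge0}$ equals $\sum_i\phi_i\phi_i^\top$, where $\phi_i=\sqrt{1-a_i^2}\,(a_i^r)_{r\ge0}$. Its norm is that of the Gram matrix
$$\phi_i^\top\phi_j=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}=\operatorname{sech}\frac{(i-j)s}2.$$
The row sums bound this norm by $\Lambda(s)$. By (F3), $\tau$ extends to negative indices so that convolution with it has norm at most $\Lambda(s)$.

Choose $m_{kj}=\tau_{j-k}$. Then $u_k^\circ=\sum_{j\ge0}\tau_{j-k}e_j$, and $\operatorname{Cov}u^\circ\preceq\Lambda(s)^2I_N$. By (F1) and $|u|_p\le N^{1/p-1/2}|u|_2$,
$$\operatorname{VaR}_{1-\gamma}(|u^\circ|_p)\le N^{1/p-1/2}\Lambda(s)\big(\sqrt N+z_\gamma\big).\tag{12}$$

*The Markovian cost.* Correlate $Y$ with the unit-variance variable $N^{-1/2}\sum_{j<N}e_j$. Since $\tau_r\ge0$ for $r\ge0$,
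$$\frac\sigma{\sqrt N}\ge\sum_{r=0}^{N-1}\Big(1-\frac rN\Big)\tau_r\ge\sum_{r=0}^\infty\Big(1-\frac rN\Big)\tau_r=\sum_{i=1}^n\Big(\frac2{1+\lambda_i}-\frac{a_i}{N\lambda_i}\Big).$$
The $i$th summand is at least $2-2e^{-is}-e^{-(n+1-i)s}$. Therefore
$$\sigma\ge\sqrt N\Big(2n-\frac3{e^s-1}\Big).\tag{13}$$

Insert (12) and (13) in Lemma 6, use $z_{\gamma/2}\ge z_\gamma$, and let $\epsilon\to0$. For small $\epsilon$ these instances have $J_p^{M\star}>0$. Theorem 1 then gives $J_p^{C\star}>0$, as Definition 1 requires. ∎

### C. The Worst-Case Ratio

**Theorem 3.** Let $p\in\{1,2\}$, $n\ge1$, $N\ge2$, and $\gamma\in(0,0.05]$.

(a) With universal implied constants,
$$\rho_p(n,N,\gamma)=\Theta\big(\min\{n,\log N,\log\log(1/\gamma)\}\big).$$

(b) If $T\to\infty$ and $n/\log T\to\infty$, then $\rho_p=(1/\pi+o(1))\log T$.

(c) If $n/\log T\to0$, then $(2-o(1))n\le\rho_p\le2c_pn+2$.

All three statements also hold for the supremum over elementary instances.

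*Proof.* The upper bounds follow from Theorem 1 and $T\ge2$.

For the lower bounds, we may apply (11) with any horizon $N'\in[2,N]$ and $s=(\log N')/(n+1)$. The ratio $z_\gamma^2/\log(1/\gamma)$ is continuous and positive on $(0,0.05]$, and it tends to $2$ as $\gamma\to0$. Hence $z_\gamma^2\ge cT$ for a universal $c>0$.

Comparison with an integral gives $\Lambda(s)\le1+2\pi/s$. Whenever $2ns\ge3$, the second factor in (11) is therefore at least
$$\frac{2ns-3}{s+2\pi}.\tag{14}$$

[Proof of (a)] Take $N'=\lfloor T\rfloor$, so that $\log N'\ge\frac12\log T$. The first factor in (11) is bounded below by a positive constant. If $\log N'\ge6$, then $ns\ge\frac12\log N'\ge3$, and (14) is at least
$$\frac{ns}{s+2\pi}\ge\frac12\min\Big\{n,\frac{\log N'}{4\pi}\Big\}.$$
If $\log N'<6$, the bound $\rho_p\ge1$ suffices.

[Proof of (b)] Take $N'=\lfloor T/\log T\rfloor$. The first factor in (11) tends to $1$. Moreover, $s\to0$ and $ns\sim\log T$, so (14) is $(1/\pi+o(1))\log T$.

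[Proof of (c)] Here $T\to\infty$. With the same $N'$, we have $s\to\infty$, so $\Lambda(s)\to1$ and (11) is $(2-o(1))n$. ∎

### D. Discussion

*1) Role of the Residual.* In [1], the part of the control that is uncorrelated with the current state is shown to be removable. In (8), that part is $\sum_{j<k}m_{kj}e_j$. It increases the variance of the individual maneuvers, but it flattens the spectrum of the control sequence. The exact VaR rewards this, whereas a sum of stagewise bounds cannot detect it.

*2) Output Feedback.* The Kalman estimate obeys an $n$-dimensional system of the form (1), and the constraints remain covariance-monotonic in its covariance [1, Section IV]. Theorem 1 therefore also converts estimate-history-affine policies into current-estimate-affine policies.

*3) Scope of the Lower Bound.* Theorem 2 concerns affine policies and makes no claim about nonlinear Markovian feedback. Its instances have a weak actuator and little slack in the terminal constraint. The next section shows that little slack is necessary for a large loss.

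## V. Extension to Relaxed Covariance Bounds

The following argument uses a dissipation inequality of the kind that is standard in mixed $H_2/H_\infty$ design [16].

**Proposition 1.** Let $p\in\{1,2\}$, $\gamma\in(0,0.05]$, and $\delta\in(0,1]$. For every state-history-affine $\pi^C$, there is a Markovian policy $\pi^\delta$ with the same means, with state and control covariances at most $1+\delta$ times those of $\pi^C$, and with
$$J_p(\pi^\delta)\le\big(2+\sqrt{\pi/\delta}\big)J_p(\pi^C).$$

*Proof.* If $L=0$, use zero gains. Otherwise, take $d_k$ from Lemma 3 and set
$$\theta=\frac\delta{(1+\delta)c_p^2L^2},\qquad S_k=I-\theta\sum_{i<k}U_i^\top U_i/d_i\succeq\frac I{1+\delta}.$$
For $x\in\operatorname{ran}X_k$, let $\Psi_kx$ minimize $\psi^\top S_k\psi$ subject to $X_k\psi=x$. This map is linear, and we extend it by zero on the orthogonal complement. By (4), $W_j\Psi_k=0$ for $j\ge k$. Let $\pi^\delta$ use the means of $\pi^C$ and the gains $H_k=U_k\Psi_k$.

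Under $\pi^\delta$, suppose that $\delta x_k\in\operatorname{ran}X_k$, as holds for $k=0$. Put $\psi_k=\Psi_k\delta x_k$. Then $\delta x_k=X_k\psi_k$, $\delta u_k=U_k\psi_k$, and
$$\delta x_{k+1}=X_{k+1}(\psi_k+W_k^\top w_k).$$
The range condition thus propagates, and the minimality of $\psi_{k+1}$ gives
$$\psi_{k+1}^\top S_{k+1}\psi_{k+1}\le\psi_k^\top S_k\psi_k-\theta\|\delta u_k\|^2/d_k+\|w_k\|^2.$$
Since $\|\psi_0\|\le\|\eta_0\|$, summation yields
$$\frac{\|\psi_k\|^2}{1+\delta}+\theta\sum_{i<k}\|\delta u_i\|^2/d_i\le\|\eta\|^2.$$

The linear map $\eta\mapsto\psi_k$ therefore has norm at most $\sqrt{1+\delta}$, which proves the covariance bounds. By Lemma 3, the gain of $\pi^\delta$ is at most $\theta^{-1/2}\le\sqrt{\pi/\delta}\,L$. Lemma 2 and $1.4\sqrt{1+\delta}<2$ complete the proof. ∎

## VI. Numerical Demonstration

A gap already appears for $\Delta V99$ with one state and two maneuvers. In (8), take $n=1$, $N=2$, $a_1=1/2$, $h_1=\sqrt3/2$, and $m_{10}=-1/\sqrt3$. The system of Lemma 6 then has $A=1/2$, $P_0=4/3$, noise variance $1+\beta$, and $B_0=4B_1$.

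Here $y_0$ and $y_1$ have unit variance and correlation $1/2$, so $\sigma^2=3$. The controls $u_0^\circ$ and $u_1^\circ$ are independent, with variances $1$ and $4/3$. Since $|u^\circ|_1=\max_\pm|u_0^\circ\pm u_1^\circ|$, a union bound gives
$$\operatorname{VaR}_{1-\gamma}(|u^\circ|_1)\le\sqrt{7/3}\,z_{\gamma/4}.$$

For $\gamma=0.01$, we have $z_{\gamma/4}\approx2.80703$ and $z_{\gamma/2}\approx2.57583$. For all sufficiently small $\beta$, Lemma 6 gives
$$J_1^{C\star}<4.288,\qquad J_1^{M\star}>4.461.$$
Every feasible Markovian policy thus needs a fuel budget more than 4% above the history-affine optimum. With an expected quadratic cost on the same instance, every optimal history-affine policy is Markovian by [1, Theorem 2].

## VII. Conclusions

We determined, up to universal constants, the worst-case loss from restricting affine covariance steering to Markovian policies when the cost is the exact VaR of total fuel or of root total energy. Under covariance-monotonic constraints, the loss is of order $\min\{n,\log N,\log\log(1/\gamma)\}$, and terminal constraints alone suffice to produce it.

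Three quantitative questions remain open. The coefficient of $n$ for fuel is located only between $2$ and $\sqrt{2\pi}$. We have not shown that the rate $\delta^{-1/2}$ in Proposition 1 is optimal. At $\gamma=0.01$, our bounds place the worst-case fuel ratio over all dimensions and horizons between $1.04$ and $5.5$.

## Appendix: Classical Results Used

**(F1) Gaussian concentration.** Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector. Then $\mathbb P(F>\operatorname{med}F+tL)\le1-\Phi(t)$ for $t\ge0$ [17]. If $F$ is convex, then $\operatorname{med}F\le\mathbb EF$ [18].

**(F2) Bernstein's inequality** [19]. A trigonometric polynomial $f$ of degree at most $n$ satisfies $\sup|f'|\le n\sup|f|$.

**(F3) Nehari's theorem** [20]. If the Hankel matrix $(\tau_{j+l})_{j,l\ge0}$ has norm at most $\Lambda$, then $\tau$ extends to $\mathbb Z$ so that $(\tau_{j-k})_{k,j\in\mathbb Z}$ has norm at most $\Lambda$ on $\ell^2(\mathbb Z)$. For real data, taking real parts gives a real extension.
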